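# Trees, thresholds and cliques: equilibrium selection by tabular actor-critic learning in multi-player stochastic games

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals who learn by reinforcement make fewer mistakes in familiar situations than in unfamiliar ones. The classical theory of equilibrium selection imposes a common mistake rate, and loses its predictive power when rates vary freely across states. We study what learning selects on its own in the networked stochastic games of Huang, Cao and Wang. We assume two actions, asynchronous updates, tabular policies, no payoff ties, positive environmental transition probabilities and standard decreasing step-sizes. The selection intensity is any positive number. When players observe the whole state, learning almost surely concentrates on the stochastically stable states of Kandori, Mailath, Rob and Young: their tree formula holds with iterated logarithms in place of powers of the mutation rate. In a well-mixed population of at least $2d-2$ individuals playing in groups of $d$, cooperation prevails if fewer cooperators are needed to make cooperation pay than defectors to make defection pay. With local observations on a network, the population locks in to defection with positive probability whenever no clique is larger than the cooperation threshold. This obstruction is the only one for monotone games that satisfy the well-mixed condition, on networks where self-sustaining clusters always spread.

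## 1 Introduction

Many collective enterprises reward cooperation only after enough others have joined. Universal cooperation and universal defection are then both stable, and a theory of cooperation has to say which will be observed. The classical answer perturbs best replies by rare mistakes. As their probability vanishes, the population concentrates on the *stochastically stable* states, which are found by counting mistakes along spanning trees [1–3]. This answer depends on how the mistakes are specified. Bergin and Lipman showed that state-dependent rates can select any outcome of the unperturbed process [4].

Several theories therefore model the mistakes, for example through noisy adjustment [5] or costly self-control [6]. Others let an external mutation rate decline with time [7,8]. Selection theorems for learning in stochastic games have likewise relied on a prescribed exploration mechanism [9,10]. For actor-critic dynamics, recent work shows that every strict best-response profile is locally stable in the deterministic limit [11], which leaves the choice among these profiles open.

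Huang, Cao and Wang [12] proposed a model in which this question arises without any external mutation. Individuals on a network play multi-player games in a changing environment, and choose actions with a Boltzmann policy trained by an actor-critic algorithm. Those authors asked when cooperation becomes more abundant than defection. Their criterion is restricted to weak selection and contains the unknown limit of the policy parameter. It takes the same form on complete and regular graphs.

In this work, we analyze their stochastic algorithm with tabular features, at any positive selection intensity and without a mean-field approximation. The starting point is that the probability of a mistake is inversely proportional to the experience gained in the situation at hand. Related rates are known for a single agent with exact values [13,14], as is the compounding of slow learning along a chain of states [15]. In a population, experience is itself produced by earlier mistakes. We show that this feedback reproduces the classical tree formula when players observe the whole state. We then derive an explicit condition for cooperation in well-mixed populations, and show that under local observation the clique number of the network imposes a sharp threshold.

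## 2 Model and Methods

### 2.1 Model

A population occupies the vertex set $\mathcal V$ of a connected graph $G$ with $N$ vertices and minimum degree at least $d-1$, where $d\ge3$. The *state* is $\xi_t=(s_t,x_t)$. Here $s_t$ belongs to a finite set of environments, and the *configuration* $x_t\subseteq\mathcal V$ is the set of cooperators.

Each step begins with a *draw*: a focal player $i$ and $d-1$ of its neighbors are chosen uniformly at random. The number $j$ of cooperators among these co-players is the *count*. The focal player chooses $a_t\in\{C,D\}$ and receives $r_{t+1}=\mathrm a_j(s_t)$ or $\mathrm b_j(s_t)$, respectively. All other players keep their actions. The next environment has law $P(\cdot\mid s_t,a_t)$. Throughout, we assume
$$P(s'\mid s,a)>0,\qquad \Delta(s,j):=\mathrm a_j(s)-\mathrm b_j(s)\ne0\qquad\text{for all }s,s',a,j. \tag{1}$$

The *best reply* is $C$ if $\Delta(s,j)>0$ and $D$ otherwise. The other action is a *mistake*. The *best-reply chain* is the process without mistakes.

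The policy depends on a *context* $c_t$. This is a fixed function of the state and the draw that determines $(s_t,j)$. We write $\Delta_c$ for the corresponding payoff difference.

- Contexts are *local* if they depend only on the environment, the draw and the co-players' actions. Examples are the shared contexts $c=(s,j)$ of [12] and the private contexts $c=(i,s,j)$.
- Contexts are *global* if they determine the state $\xi_t$.

### 2.2 Methods

#### 2.2.1 Actor-critic reinforcement learning

We use the algorithm of [12, Eq. (7)] with one feature per context, namely the indicator of cooperating in that context. Let $\beta>0$ be the selection intensity. Write $z=\beta\theta$ and $W=\beta w$ for the rescaled actor and critic parameters. The focal player cooperates with probability $p_t=1/(1+e^{-z_t(c_t)})$. With $g_t=\mathbf 1\{a_t=C\}-p_t$, the updates are
$$\begin{aligned}
z_{t+1}(c_t)&=z_t(c_t)+\beta^2\gamma_t\,g_t^2\,W_t(c_t),\\
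W_{t+1}(c_t)&=W_t(c_t)+\beta^2\alpha_t\,g_t\big[r_{t+1}-\bar R_t+W_t(c_{t+1})g_{t+1}-W_t(c_t)g_t\big].
\end{aligned}\tag{2}$$
Other coordinates are unchanged, and $\bar R_t$ is the running mean payoff. The initial condition is arbitrary and fixed. The step-sizes are positive and non-increasing, with
$$\sum_t\gamma_t=\infty,\qquad \sum_t\alpha_t^2<\infty,\qquad \gamma_t=O(\alpha_t). \tag{3}$$
This includes all schedules allowed in [12]. Assumptions (1)–(3) apply to every result below.

#### 2.2.2 Long-run behavior

We weight time by the actor's step-size. Define the clocks
$$\Gamma=1+\sum_{u<t}\gamma_u,\qquad T(\xi)=1+\sum_{u<t}\gamma_u\mathbf 1\{\xi_u=\xi\},\qquad T_c=1+\sum_{u<t}\gamma_u\mathbf 1\{c_u=c\}.$$
Their dependence on $t$ is usually suppressed. Clocks of configurations and of sets are defined in the same way.

We say that *cooperation prevails* if the all-cooperator configuration satisfies $T(\mathcal V)/\Gamma\to1$, and that *defection prevails* if $T(\varnothing)/\Gamma\to1$.

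If $\Gamma=O(t\gamma_t)$, as for $\gamma_t=(t+1)^{-b}$ with $1/2<b<1$, these limits are also ordinary time averages. Indeed, summation by parts gives $|\sum_{u<t}f_u|\le 2\gamma_t^{-1}\max_{n\le t}|\sum_{u<n}\gamma_uf_u|$ for any sequence $f$.

## 3 Results

### 3.1 A tree formula for learning

Let $\varepsilon_c(t)$ be the probability that the policy at time $t$ makes a mistake in context $c$.

**Proposition 1.** *Almost surely, every context with $T_c\to\infty$ satisfies*
$$W_t(c)\to\Delta_c,\qquad \varepsilon_c(t)\sim\frac1{\beta^2|\Delta_c|\,T_c}. \tag{4}$$
*In every other context, $z_t(c)$ has a finite limit. Every limit point of $(T(\xi)/\Gamma)_\xi$ is a stationary distribution of the best-reply chain.*

The best-reply chain may have many stationary distributions. To identify the selected ones, call a possible transition between distinct states a *move*. A move has resistance $0$, and is *free*, if a best reply can produce it. Otherwise it has resistance $1$.

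Let $\Psi(\xi)$ be the least total resistance of a spanning tree of moves directed toward $\xi$, and put $m(\xi)=\Psi(\xi)-\min\Psi$. If mistakes had a fixed probability $\epsilon$, the stationary probability of $\xi$ would be of order $\epsilon^{m(\xi)}$ as $\epsilon\to0$ [2,3]. The stochastically stable states are those with $m(\xi)=0$.

Define a continuous count of logarithms by
$$H(y)=\log y\quad(1\le y\le e),\qquad H(y)=1+H(\log y)\quad(y>e).$$

**Theorem 1.** *Suppose that contexts are global. On every network, almost surely,*
$$H(T(\xi))=H(\Gamma)-m(\xi)+o(1)\qquad\text{for every state }\xi. \tag{5}$$
*In particular, the weighted time spent outside the stochastically stable states is at most $\Gamma^{o(1)}$. If these states form one recurrent class of the best-reply chain, then $T(\cdot)/\Gamma$ converges to the stationary distribution on that class.*

In the sense of (5), the time spent at $\xi$ is the $m(\xi)$-fold iterated logarithm of the total time. By (4), the mistake rates at states with different values of $m$ are not even powers of one another. They nevertheless rank the states exactly as a common mistake rate does.

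### 3.2 Conditions for the prevalence of cooperation

Define two thresholds, with $\min\varnothing=\infty$:
$$\begin{aligned}
k&=\min\{j:\Delta(s,j)>0\text{ for some }s\},\\
\ell&=\min\{j:\Delta(s,d-1-j)<0\text{ for some }s\}.
\end{aligned}$$
Thus $k$ cooperating co-players are needed before cooperation can pay, and $\ell$ defecting co-players are needed before defection can pay.

On the complete graph, $(s,|x|)$ is Markov under best replies. When $k=\ell\ge1$, let $h(s,n)$ be the probability that this chain reaches $|x|=N$ from $(s,n)$. Set
$$\lambda_+=\sum_{s,s'}\frac{P(s'\mid s,C)\,h(s',k)}{|\Delta(s,k-1)|},\qquad
\lambda_-=\sum_{s,s'}\frac{P(s'\mid s,D)\,[1-h(s',N-k)]}{|\Delta(s,d-k)|}.$$

**Theorem 2.** *Let $G$ be complete, with $N\ge2d-2$. The following hold almost surely.*

*(a) For any contexts, cooperation prevails if $k<\ell$, and defection prevails if $k>\ell$.*

*(b) For any contexts, if $k=\ell=0$, the weighted distribution of $(s,|x|)$ converges to its unique stationary distribution under best replies. Both actions have positive abundance.*

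*(c) For the shared contexts $c=(s,j)$, if $k=\ell\ge1$, cooperation prevails when $\lambda_+>\lambda_-$, and defection prevails when $\lambda_+<\lambda_-$.*

The condition $k<\ell$ uses only the signs of the payoff differences. An environment enters it with full force however rarely that environment occurs.

Learning and non-learning rules can therefore disagree sharply. With one environment, the weak-selection condition of [12] for smoothed best response and aspiration updating is $\sum_j\binom{d-1}{j}\Delta(j)>0$. For $d=3$ and $\Delta=(-10,1,1)$, those rules favor defection. Here $k=1$ and $\ell=2$, so learning leads to full cooperation.

### 3.3 Structured populations

Let $\omega$ be the size of the largest clique of $G$. Let $\mathcal B$ be the set of configurations in which someone has at least $k$ cooperating neighbors. Outside $\mathcal B$, cooperation is never a best reply.

Call the game *monotone* if, for every $j\ge k$, cooperation is a best reply in some environment. In the spirit of [16], call $G$ *$k$-contagious* if the following holds: whenever each vertex of a nonempty set $x\ne\mathcal V$ has at least $k$ neighbors in $x$, so does some vertex outside $x$.

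**Theorem 3.** *Suppose that contexts are local and $1\le k\le d-1$.*

*(a) If $\omega\le k$, then from every initial condition there is positive probability that $T(\mathcal B)$ stays bounded and defection prevails.*

*(b) If $\omega>k$, then $T(\mathcal B)\to\infty$ almost surely.*

*(c) If the game is monotone, $G$ is $k$-contagious and $k<\ell$, then cooperation prevails with probability one if and only if $\omega>k$.*

Intuitively, a cluster of cooperators is built by successive mistakes, and each must be made in a situation less familiar than the preceding one. Under local observation, this forces each new cooperator to be adjacent to all the earlier ones.

For example, take a five-player stag hunt with one environment, in which cooperation pays exactly when $j\ge2$. Then $k=2$ and $\ell=3$. Consider two networks with eight vertices and degree four.

- The ring with two neighbors on each side is $2$-contagious and has $\omega=3$. Cooperation prevails almost surely.
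- The bipartite graph $K_{4,4}$ is $2$-contagious and has $\omega=2$. With local contexts, defection prevails with positive probability.

On $K_{4,4}$, the only recurrent best-reply configurations are $\varnothing$ and $\mathcal V$. Passing from $\varnothing$ to $\mathcal V$ takes two mistakes, and the reverse takes at least three. With global contexts, Theorem 1 therefore gives full cooperation on this same graph.

## 4 Discussion

With global observation, actor-critic learning supplies a foundation for mistake counting that needs no mutation parameter. With local observation, experience acquired in common states suppresses mistakes in rare states that look the same. Selection survives this effect in the well-mixed populations of Theorem 2, but it can fail on networks without large cliques. Theorems 2(a) and 3 also cover private policies, removing the shared experience that [12] lists as a main limitation.

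Our conclusions differ from the picture in [12] in two ways. First, the parameters of frequently visited contexts diverge, so the recursion has no finite limit $\theta^*$. Second, the critic learns the immediate payoff difference, because its bootstrap term has conditional mean zero. This limitation of compatible critics is known [17,18]. The simulations in Fig. 2 of [12] normalize $\theta$ at every step, and so concern a different process from (2).

The results are asymptotic and give no useful bound on waiting times. We have not resolved ties between several stochastically stable classes, the case $\lambda_+=\lambda_-$, or the final outcome on general networks with $\omega>k$. Far-sighted critics and general feature vectors also remain to be studied.

# Supporting Information

Replacing the step-sizes by $\beta^2\alpha_t$ and $\beta^2\gamma_t$, we assume $\beta=1$. The letter $K$ denotes a constant that may change from line to line. We write $A\lesssim B$ if $A(t)\le KB(t)$ for all $t$, with a finite and possibly random $K$. We write $A\asymp B$ if both inequalities hold.

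Put $L(y)=1+\log y$, and let $L^n$ be its $n$th iterate. For fixed $K,\delta>0$ and $n\ge1$, as $y\to\infty$,
$$L^n(Ky^\delta)\asymp L^n(y),\qquad H(Ky^\delta)=H(y)+o(1),\qquad H(L(y))=H(y)-1+o(1). \tag{SI.1}$$
The statements about $H$ follow by applying its recursion three times, since $H$ is increasing and $1$-Lipschitz.

## SI.1 The mistake probabilities generated by learning

This section holds under any history-dependent rule for making the draws. It also holds if the bootstrap term $W_t(c_{t+1})g_{t+1}$ is omitted, or if $\bar R_t$ is any bounded quantity known before the action. Private learners therefore need not communicate.

Let $\mathcal F_t$ be the history up to and including the draw at time $t$. Then $z_t$, $\bar R_t$ and $W_{t-1}$ are $\mathcal F_t$-measurable, and
$$\|W_t-W_{t-1}\|\le K\alpha_{t-1}(1+\|W_{t-1}\|). \tag{SI.2}$$
Fix $c$, and put $I_t=\mathbf 1\{c_t=c\}$ and $v_t=p_t(1-p_t)$. Rewrite (2) as
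$$\begin{aligned}
W_{t+1}(c)-\Delta_c&=(1-\alpha_tI_tg_t^2)(W_t(c)-\Delta_c)+\nu_t,\\
z_{t+1}(c)-z_t(c)&=\gamma_tI_tv_tW_{t-1}(c)+\zeta_t,
\end{aligned}$$
where
$$\begin{aligned}
\nu_t&=\alpha_tI_t[g_t(r_{t+1}-\bar R_t)-g_t^2\Delta_c]+\alpha_tI_tg_tW_t(c_{t+1})g_{t+1},\\
\zeta_t&=\gamma_tI_t(g_t^2-v_t)W_{t-1}(c)+\gamma_tI_tg_t^2[W_t(c)-W_{t-1}(c)].
\end{aligned}$$
Let $\eta_\tau^2=\sum_{u\ge\tau-1}\alpha_u^2$. Let $\nu^*_\tau$ and $\zeta^*_\tau$ be the suprema, over contexts and end times, of the absolute partial sums starting at $\tau$.

**Lemma 1.** *The series $\sum\nu_t$ and $\sum\zeta_t$ converge almost surely. For $\tau$ beyond a deterministic time, the $L^2$ norms of $\nu^*_\tau$ and $\zeta^*_\tau$ conditional on $\mathcal F_\tau$ are at most $K\eta_\tau(1+\|W_{\tau-1}\|)$, with $K$ deterministic. Moreover, for $t\ge\tau$,*
$$|W_t(c)-\Delta_c|\le|W_\tau(c)-\Delta_c|\prod_{u=\tau}^{t-1}(1-\alpha_uI_ug_u^2)+2\nu^*_\tau. \tag{SI.3}$$

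*Proof.* Take $\tau$ with $\alpha_\tau\le1$ and solve the linear recursion. The coefficient of $\nu_u$ lies in $[0,1]$ and is non-decreasing in $u$. Summation by parts gives (SI.3), using only partial sums that end before $t$.

Given $\mathcal F_t$, the variables $g_t$, $g_t^2$ and $g_tr_{t+1}$ have means $0$, $v_t$ and $v_t\Delta_{c_t}$. The two terms of $\nu_t$ are therefore martingale differences, centered given $\mathcal F_t$ and $\mathcal F_{t+1}$, respectively.

Let $E_t=\max_{\tau\le u\le t}\|W_u-\Delta\|$, which is bounded for each fixed $t$. Doob's inequality, (SI.2) and (SI.3) give, conditionally on $\mathcal F_\tau$,
$$\|E_t\|_2\le K(1+\|W_{\tau-1}\|)+K\eta_\tau(1+\|E_t\|_2).$$
Once $K\eta_\tau\le1/2$, we obtain $\|E_\infty\|_2\le K(1+\|W_{\tau-1}\|)$. Both martingales are then bounded in $L^2$, which proves the assertions about $\nu$.

The first term of $\zeta_t$ is also a martingale difference and is treated in the same way. By (SI.2) and $\gamma_t=O(\alpha_t)$, the second term has absolute sum at most $K\eta_\tau^2(1+\sup_{u\ge\tau-1}\|W_u\|)$. ∎

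**Lemma 2.** *Almost surely, (4) holds if $T_c\to\infty$, and $z_t(c)$ has a finite limit otherwise. In both cases,*
$$\varepsilon_c\asymp1/T_c,\qquad 1-\varepsilon_c\asymp1. \tag{SI.4}$$
*If $\zeta^*_\tau\le1$ and $|W_{t-1}(c)-\Delta_c|\le|\Delta_c|/2$ for all $t\ge\tau$, the constants in (SI.4) can be chosen to depend only on the history $\mathcal F_\tau$.*

*Proof.* By Lemma 1, $W$ is bounded. If $T_c$ is bounded, (2) shows that $z_t(c)$ converges.

Suppose that $T_c\to\infty$. Then $\sum\gamma_tI_tg_t^2=\infty$. Otherwise $z_t(c)$ would be bounded, so $g_t^2$ would be bounded below whenever $I_t=1$, a contradiction. Hence $\sum\alpha_tI_tg_t^2=\infty$. Letting first $t$ and then $\tau$ tend to infinity in (SI.3) gives $W_t(c)\to\Delta_c$.

By symmetry take $\Delta_c>0$, so that $z_t(c)\to\infty$. Set $y_t=z_t(c)+\sum_{u\ge t}\zeta_u$. Then $y_t-z_t(c)\to0$ and $v_t\sim e^{-y_t}$ when $I_t=1$. Since $y_{t+1}-y_t=\gamma_tI_tv_tW_{t-1}(c)$,
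$$e^{y_{t+1}}-e^{y_t}=\gamma_tI_t(\Delta_c+o(1)).$$
Summing gives $e^{z_t(c)}\sim\Delta_cT_c$, which is (4).

For the last assertion, use $y_t=z_t(c)-\sum_{\tau\le u<t}\zeta_u$. This sequence is non-decreasing, has bounded increments, and stays within $1$ of $z_t(c)$. Thus $\varepsilon_c\asymp e^{-y_t}$, $1-\varepsilon_c\asymp1$ and $e^{y_{t+1}}-e^{y_t}\asymp\gamma_tI_t$, with constants of the stated kind. ∎

## SI.2 Balance of transitions and the tree formula

We use two elementary facts. First, summation by parts shows that every function $f$ with values in $[0,1]$ satisfies
$$\Big|\sum_{u=\tau}^{t-1}\gamma_u[f(\xi_{u+1})-f(\xi_u)]\Big|\le\gamma_\tau. \tag{SI.5}$$

Second, consider a fixed condition on the state, draw, action and next state of a step. In its $\gamma$-weighted count, we may replace the indicator by its conditional probability just before the draw, the action or the environmental transition. We call the differences *counting errors*. They are finitely many martingales, each bounded in $L^2$ and hence almost surely bounded. Their maximal fluctuations after time $\tau$ have conditional $L^2$ norm $O(\eta_\tau)$.

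Call a move between configurations free if it is free in some environment. Write $y\leadsto y'$ if a path of free moves, possibly empty, leads from $y$ to $y'$. For a move between states or between configurations, let $F(y,y')$ be one plus its $\gamma$-weighted count.

**Lemma 3.** *Almost surely, $T(s,x)\asymp T(x)$. The following hold both for states and for configurations.*

*(i) $F(y,y')\lesssim T(y')$. The totals of $F$ into and out of any nonempty proper set are comparable.*

*(ii) A free move has $F(y,y')\asymp T(y)$. If $y\leadsto y'$, then $T(y)\lesssim T(y')$. If in addition $y\in Z$ and $y'\notin Z$, then $T(y)\lesssim F(\text{into }Z)$.*

*(iii) The weighted number of mistakes made at $y$ is $O(L(T(y)))$. Hence a move that is not free has $F(y,y')\lesssim L(T(y))$.*

*(iv) Suppose that a mistake in context $c$ can produce the move $y\to y'$, and that $T_c\lesssim T(y)+Y$ for a non-decreasing $Y\ge1$. Then*
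$$L(T(y)+Y)\lesssim F(y,y')+L(Y).$$

*Proof.* Given the next configuration, each next environment has probability at least $\min P>0$. Together with (SI.5), this gives $T(s,x)\asymp T(x)$.

Part (i) is (SI.5) applied to indicators.

By (SI.4), a free move has conditional probability bounded below whenever the process is at its starting state. This proves the first claim of (ii). The others follow by applying (i) along the path, stopping for the last claim at the first move out of $Z$.

For (iii), let $T'\le T_c$ be the clock of the visits to $y$ that have context $c$. Up to a counting error, the weighted number of mistakes at these visits is at most
$$K\sum_{u<t}\frac{T'(u+1)-T'(u)}{T'(u)}\lesssim L(T'(t)),$$
because the increments are bounded. Now sum over $c$.

For (iv), let $T'\asymp T(y)$ be the clock of a state from which that mistake produces the move. Then
$$F(y,y')\gtrsim\sum_{u<t}\frac{T'(u+1)-T'(u)}{T'(u)+Y(t)}\ge\log\frac{T'(t)+Y(t)}{1+Y(t)}.\qquad∎$$

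**Proof of Proposition 1.** Lemma 2 gives the assertions about the parameters. By Lemma 3(iii), mistakes have total weight $o(\Gamma)$, and so do their conditional probabilities. Apply (SI.5) to the indicator of each state, pass to conditional probabilities and divide by $\Gamma$. In the limit we obtain the stationarity equations of the best-reply chain. ∎

**Proof of Theorem 1.** A global context that occurs at $\xi$ has $T_c\le T(\xi)$. By Lemma 3 with $Y=1$, a move of resistance $\varrho\in\{0,1\}$ satisfies
$$F(\xi,\xi')\asymp L^{\varrho}(T(\xi)).$$
At least one state clock diverges. The graph of moves is strongly connected, so Lemma 3(i) shows that all of them diverge. Give each move the weight $H(F(\xi,\xi'))$. By (SI.1),
$$H(F(\xi,\xi'))=H(T(\xi))-\varrho(\xi,\xi')+o(1). \tag{SI.6}$$
By Lemma 3(i), the heaviest move entering any nonempty proper set has the same weight, up to $o(1)$, as the heaviest move crossing its boundary in either direction.

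Let $M_t$ be the largest weight of a spanning tree of moves when directions are ignored. We claim that, for each root $\xi$, the largest weight of a tree directed toward $\xi$ is $M_t+o(1)$. It is clearly at most $M_t$.

For the reverse bound, grow a tree as in Prim's algorithm. Start from $Z_1=\{\xi\}$. At each stage choose the heaviest move entering $Z_n$, and add its starting state to form $Z_{n+1}$. The result is a spanning tree directed toward $\xi$.

Any $q$ of the nested proper sets $Z_n$ divide the states into $q+1$ nonempty layers. A spanning tree of weight $M_t$ has at least $q$ edges joining different layers, and each of them crosses one of these $q$ cuts. By Hall's theorem, its edges can be matched bijectively to the cuts so that each edge crosses its own cut. Each chosen move weighs at least as much as the matched edge, up to $o(1)$. This proves the claim.

In a tree directed toward $\xi$, every other state has exactly one outgoing move. Summing (SI.6) and maximizing over such trees gives
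$$M_t=\sum_{\xi'}H(T(\xi'))-H(T(\xi))-\Psi(\xi)+o(1).$$
Thus $H(T(\xi))+\Psi(\xi)$ is independent of $\xi$ up to $o(1)$. Since $\max_\xi T(\xi)\asymp\Gamma$, equation (5) follows.

If $m(\xi)\ge1$, then (SI.1) gives $T(\xi)\le\Gamma^\delta$ eventually, for every $\delta>0$. Proposition 1 gives the last assertion. ∎

## SI.3 Deriving the condition for cooperation to prevail

The results of this section hold for any contexts. Each has a mirror image, obtained by exchanging $C$ with $D$, $k$ with $\ell$, and $\varnothing$ with $\mathcal V$. Note that $x\leadsto\varnothing$ whenever $|x|\le k$, since a cooperator then meets a count below $k$.

**Lemma 4.** *Almost surely, the following hold.*

*(i) If $n\le k$, $|x|\ge n$ and $x\leadsto\varnothing$, then $T(x)\lesssim L^n(T(\varnothing))$.*

*(ii) Let $k<\infty$, and let $Y\ge1$ be non-decreasing. Suppose that $T(x)\lesssim Y$ whenever a count below $k$ can occur at $x$ and no free path leads from $x$ to $\varnothing$. Then every clique $y$ with $|y|\le k$ satisfies*
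$$L^{|y|}(T(\varnothing))\lesssim T(y)+Y.$$

*Proof.* (i) The case $n=0$ is Lemma 3(ii). For $n\ge1$, every move into $\{|x|\ge n\}$ starts from a configuration of size $n-1<k$, and so is not free. By Lemma 3(iii) and induction, the total of $F$ into this set is $O(L^n(T(\varnothing)))$. Now apply Lemma 3(ii).

(ii) The empty clique is trivial. Let $y\cup\{i\}$ be a clique of size $n+1\le k$, and assume the result for $y$. At configuration $y$, player $i$ can draw all members of $y$ and cooperate by mistake, in a context $c$ with count $n$.

Every configuration at which $c$ occurs has at least $n$ cooperators. Part (i) and the hypotheses therefore give
$$T_c\lesssim L^n(T(\varnothing))+Y\lesssim T(y)+Y.$$
By Lemma 3(iv) and (i),
$$L^{n+1}(T(\varnothing))\lesssim L(T(y)+Y)\lesssim T(y\cup\{i\})+Y.\qquad∎$$

**Lemma 5.** *Suppose that $k<\ell$, that every configuration has a free path to $\varnothing$ or to $\mathcal V$, and that some clique $y$ of size $k$ satisfies $y\leadsto\mathcal V$. Then cooperation prevails almost surely.*

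*Proof.* Put $Y=L^{k+1}(T(\mathcal V))$. By the mirror of Lemma 4(i), $T(x)\lesssim Y$ whenever $x$ has at least $k+1$ defectors and $x\leadsto\mathcal V$.

If $k\ge1$, then $\Delta(s,k-1)<0$, so $d-k\ge\ell\ge k+1$. A count below $k$ requires at least $d-k$ defectors. Hence the hypothesis of Lemma 4(ii) holds. It is vacuous if $k=0$.

In both cases $y$ has at least $k+1$ defectors, and so
$$L^k(T(\varnothing))\lesssim T(y)+Y\lesssim L^{k+1}(\Gamma).$$
By (SI.1), $T(\varnothing)\le\Gamma^{o(1)}$. Every configuration other than $\varnothing$ and $\mathcal V$ has $T(x)\lesssim L(\Gamma)$ or $T(x)\lesssim T(\varnothing)$, by Lemma 4(i) and its mirror. Therefore $T(\mathcal V)/\Gamma\to1$. ∎

## SI.4 Finite well-mixed populations and structured populations

### SI.4.1 Proof of Theorem 2

With $n$ cooperators in the population, a defector can meet count $j$ exactly when $j\le n\le j+N-d$.

If $\ell\ge1$, both counts $k$ and $d-1$ allow a free switch to cooperation. Since $N-d\ge d-2$, they cover every $n\in[k,N-1]$. Thus
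$$\ell\ge1\text{ and }|x|\ge k\quad\Longrightarrow\quad x\leadsto\mathcal V. \tag{SI.7}$$

**(a)** Apply (SI.7) and Lemma 5, or their mirrors.

**(b)** Count $0$ gives free upward moves from every $n\le d-2$. Count $d-1$ gives free downward moves from every $n\ge d$. By (1), every environment is possible after each step. Hence every pair $(s,n)$ can reach every pair $(s',d-1)$, and the stationary distribution is unique. Proposition 1 gives convergence.

Each of $n=0$ and $n=N$ can be left in some environment, so the limit is concentrated on neither.

**(c)** Here $2k\le d$. By the mirror of (SI.7), every configuration with at least $k$ defectors has a free path to $\varnothing$. Lemma 4 therefore applies with $Y=1$ and gives
$$T(x)\asymp L^{|x|}(T(\varnothing))\qquad(|x|\le k), \tag{SI.8}$$
together with its mirror.

Let $A$, $B$ and $M$ be the clocks of $\{|x|=k-1\}$, $\{|x|=N-k+1\}$ and the middle region $\{k\le|x|\le N-k\}$. Lemma 4(i), (SI.8) and their mirrors give
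$$M\asymp L(A)\asymp L(B).$$
All three diverge, since $T(\varnothing)+T(\mathcal V)\asymp\Gamma$.

The function $h$ is harmonic for the best-reply chain. It equals $0$ for $n<k$ and $1$ for $n>N-k$. Also $\lambda_\pm>0$, by (1), (SI.7) and its mirror.

Given the draw at time $u$, let $D_u$ be the expected next value of $h$ after a mistake, minus that after a best reply. Applying (SI.5) to $h$ gives
$$\sum_{u<t}\gamma_u\,\varepsilon_{c_u}(u)\,D_u=O(1). \tag{SI.9}$$
We evaluate the contributions to this sum.

- If $|x|<k-1$ or $|x|>N-k+1$, then $D_u=0$.
- The middle region contributes $O(L(M))=o(\log A)$, by Lemma 3(iii).
- At $|x|=k-1$, a context with count below $k-1$ has $T_c/A\to\infty$, by (SI.8). Such contexts contribute $o(\log A)$.
- At $|x|=k-1$, the context $c=(s,k-1)$ has a defecting focal player, so $D_u=\sum_{s'}P(s'\mid s,C)h(s',k)$. The clock $T'$ of these visits satisfies $T'\asymp A$. All other visits to $c$ lie in the middle region, so $T_c=T'+O(M)\sim T'$. By (4), the contribution is asymptotic to this value of $D_u$ times $(\log A)/|\Delta_c|$.

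The level $N-k+1$ is symmetric, with the opposite sign. Hence (SI.9) gives
$$\lambda_+\log A\sim\lambda_-\log B.$$

If $\lambda_+>\lambda_-$, then $A=o(B)$. By (SI.8) and its mirror, $T(\varnothing)=o(T(\mathcal V))$. All other configurations have clocks $O(L(\Gamma))$, so cooperation prevails. The opposite inequality is symmetric. ∎

### SI.4.2 Proof of Theorem 3(b) and (c)

**(b)** Outside $\mathcal B$, cooperators can be removed freely one at a time, so $x\leadsto\varnothing$. On the event that $T(\mathcal B)$ is bounded, Lemma 4(ii) therefore applies with $Y=1$.

A $k$-element subset $y$ of a $(k+1)$-clique belongs to $\mathcal B$. Hence $L^k(T(\varnothing))\lesssim T(y)+1$ is bounded. By Lemma 3(ii), all clocks are then bounded, which contradicts $\Gamma\to\infty$.

**(c)** Necessity follows from (a), proved below. Suppose that $\omega>k$.

From any configuration, repeatedly remove a cooperator with fewer than $k$ cooperating neighbors. These moves are free. They end at $\varnothing$ or at a nonempty set in which every vertex has at least $k$ neighbors. In the second case, contagion and monotonicity let us add a vertex freely while preserving this property, until we reach $\mathcal V$.

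A $k$-element subset of a $(k+1)$-clique grows freely to the whole clique, and from there to $\mathcal V$. Lemma 5 applies. ∎

We also check contagion in the examples of Section 3.3. Let $x\ne\mathcal V$ be nonempty, with every member having at least two neighbors in $x$. In $K_{4,4}$, the set $x$ contains two vertices on each side, which suffices. On the ring, choose $i\in x$ with $i+1\notin x$. The vertex $i+1$ is adjacent to $i$ and to all neighbors of $i$ in $x$ except possibly $i-2$, so it has at least two neighbors in $x$.

### SI.4.3 Proof of Theorem 3(a)

The population reaches $\varnothing$ in $N$ steps with positive probability, so we may assume that it starts there. Let $\mathcal Q$ be the set of cliques, including $\varnothing$, and put
$$U(t)=\sum_{u<t}\gamma_u\mathbf 1\{x_u\notin\mathcal Q\}.$$
At $x\in\mathcal Q$, any player forms a clique with its cooperating neighbors. It therefore has fewer than $\omega\le k$ of them, and $\mathcal Q\cap\mathcal B=\varnothing$. By Lemma 4(i), every nonempty $x\in\mathcal Q$ has $T(x)\lesssim L(\Gamma)$. It thus suffices to show that $U(\infty)\le1$ with positive probability.

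Call a draw at $x\in\mathcal Q$ *safe* if the co-players include all of $x\setminus\{i\}$. Safe draws exist for every $i$ such that $x\cup\{i\}$ is a clique. After a safe draw, either action keeps the configuration in $\mathcal Q$.

Call a context *low* if it can occur in $\mathcal Q$. A low context $c$ has count $j(c)<k$, and its cooperating co-players form a clique $y_c$ of size $j(c)$. By locality, $c$ also occurs at configuration $y_c$ under a safe draw.

For $\tau\le\infty$, define the *$\tau$-process* by conditioning each draw before time $\tau$ to be safe. For finite $\tau$, its law is absolutely continuous with respect to the original law. It is enough to prove the claim for one finite $\tau$.

**Step 1: clocks inside $\mathcal Q$.** Suppose that, on an initial time interval, $U\le2$, the counting errors are bounded, and (SI.4) holds for low contexts. Then on this interval
$$T(x)\asymp L^{|x|}(\Gamma)\quad(x\in\mathcal Q),\qquad T_c\asymp L^{j(c)}(\Gamma)\quad(c\text{ low}). \tag{SI.10}$$
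The constants depend on those in the hypotheses, but not on $\tau$ or the length of the interval.

Indeed, the proofs of Lemmas 3 and 4 apply with $Y=1$. Configurations outside $\mathcal Q$ contribute at most $2$ to any weighted count. Every move for which a lower bound is needed removes a vertex from a clique or enlarges a clique, and is available through a safe draw.

These proofs give $T(x)\asymp L^{|x|}(T(\varnothing))$ on $\mathcal Q$, and hence $T(\varnothing)\asymp\Gamma$. The estimate for $T_c$ follows because $c$ needs at least $j(c)$ cooperators and occurs safely at $y_c$.

**Step 2: constants independent of $\tau$.** In the $\infty$-process, $U=0$. By Lemma 2 and Step 1, every low context has $T_c\to\infty$ and $W_t(c)\to\Delta_c$. The other contexts are never visited.

For a large $\tau_0$, we can therefore fix a history $\mathcal F_{\tau_0}$ of positive probability in which
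$$|W_{\tau_0-1}(c)-\Delta_c|\le|\Delta_c|/4\qquad\text{for all low }c.$$
Here $\|W_{\tau_0-1}\|$ is bounded independently of $\tau_0$. Condition on this history.

If $\tau_0$ is large enough, Lemma 1 shows that, for every $\tau>\tau_0$, the following hold in the $\tau$-process with probability at least $3/4$:

- $|W_t(c)-\Delta_c|\le|\Delta_c|/2$ for low $c$, and $\|W_t\|\le K$, for all $t\ge\tau_0-1$;
- $\zeta^*_{\tau_0}\le1$, and the counting errors change by at most $1$ after $\tau_0$.

On this event, Lemma 2 gives (SI.4) for low contexts, with deterministic constants independent of $\tau$.

With probability at least $3/4$, the counting errors also change by at most $K\eta_\tau$ after $\tau$. We work on the intersection of the two events, which has probability at least $1/2$.

**Step 3: exits from $\mathcal Q$ have small total weight.** Suppose that $U$ first exceeds $1$ at a finite time $\sigma$. Then $\sigma>\tau$. For large $\tau$ we have $U(\sigma)\le2$, so (SI.10) holds up to $\sigma$.

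An exit from $x\in\mathcal Q$ is a mistake by a defector who is not adjacent to all of $x$. Its context $c$ is low, with $j(c)\le|x|-1$. Write $T_u(x)$ for the clock of $x$ at time $u$. Since $L(y)^2/y\to0$, equation (SI.10) gives
$$\varepsilon_c(u)\le\frac K{L^{|x|-1}(\Gamma(u))}\le\frac{\delta_\tau}{T_u(x)^2}\qquad(\tau\le u\le\sigma),$$
where $\delta_\tau$ is deterministic and tends to $0$ as $\tau\to\infty$.

The sum $\sum_u\gamma_u\mathbf 1\{x_u=x\}/T_u(x)^2$ is bounded by a deterministic constant. The weighted number of exits before $\sigma$ is therefore at most $K(\delta_\tau+\eta_\tau)$.

**Step 4: excursions have small total weight.** Contexts that are not low occur only outside $\mathcal Q$. By (2), their actor parameters change by at most $2\sup_t\|W_t\|$ before $\sigma$. Together with (SI.4), this shows that $D$ has probability bounded below in every context up to $\sigma$, uniformly in $\tau$.

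Now restrict all counts to $[\tau,\sigma)$. The weighted time at any $x\notin\mathcal Q$ is at most a constant times the weighted count of any specified removal of a cooperator from $x$, plus $O(\eta_\tau)$. By (SI.5), this count is at most the weighted time at the resulting configuration, plus $\gamma_\tau$.

Continue removing cooperators until a move enters $\mathcal Q$. By (SI.5), the weighted count of entries exceeds that of exits by at most $\gamma_\tau$. Summing over $x\notin\mathcal Q$ and using Step 3 gives
$$U(\sigma)\le K(\delta_\tau+\eta_\tau+\gamma_\tau).$$
For large $\tau$, the right side is less than $1$, a contradiction. Hence $U(\infty)\le1$ with positive probability. ∎
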